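# Myopic Trading Reaches Consensus as Fast as an Omniscient Planner, up to the Resolution of the Trading Unit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the trading auction for consensus (TACo) of Im et al., $n$ agents take turns naming their favorite among $m$ choices, and each bid offers $d$ units of an asset to every other agent. The known termination bound is exponential in $nm$. We prove that this myopic rule is time-optimal on every instance, up to a tolerance $\varepsilon=O(n^2d\log m)$. After every round, the agents' disagreement is within $\varepsilon$ of the least that a planner who knows all costs could achieve with the same number of bids per agent. If the auction stops once some choice has been named by everyone, its outcome minimizes total cost, measured in asset units, to within $\varepsilon$. Halving the unit at such moments gives a polynomial running time. We also prove an instance-by-instance lower bound on what any always-correct broadcast protocol must disclose when the choices are randomly labeled. A shortlist version of the auction matches it up to a factor polynomial in $n$, logarithmic factors and a small perturbation of the costs.

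## I. Introduction

A group of self-interested agents often has to adopt one plan out of many. Aircraft that approach a common waypoint, for example, must settle on a single arrival order. Side payments can reconcile their preferences, but the right payments depend on costs that the agents would like to keep private.

Im, Fotiadis, Delahaye, Topcu and Fridovich-Keil [1] proposed a simple way to search for such payments. In their auction, TACo, each agent repeatedly names the choice it currently likes best, and thereby raises its offer to the others for that choice. They prove termination, with a bound that is exponential in $nm$ and counts only the steps spent inside cycles. Their experiments suggest much more: the outcome is usually optimal, and the running time grows sublinearly in $m$. They leave sharper bounds as future work, and a later paper [2] notes that the auction has no formal efficiency guarantee.

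The underlying question is how much time is lost because the agents are selfish and know only their own costs. A planner who knew every cost could direct each bid, aim at the best choice from the start, and order agents to bid against their own interest. We show that these powers are worth nothing beyond the resolution of the trading unit.

This paper makes three contributions.

1. **Time-optimality.** With a fixed unit, myopic play minimizes disagreement at all horizons simultaneously, up to $\varepsilon$, among all ways of bidding under the same trading rule (Theorem 1). With a simpler stopping rule than cycle detection, it stops at an $\varepsilon$-optimal choice. It does so within one round of the planner's optimal time for a nearby instance (Theorem 2).
2. **Comparison with all protocols.** We identify a count of contested choices that bounds the disclosure of every always-correct protocol under random labeling (Theorem 3). A shortlist version of the auction nearly attains this bound on every instance (Theorem 4). For uniform random values and fixed $n$, the plain auction already has the optimal exponent in $m$.
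3. **The outcome.** As the unit vanishes, the transfers converge to the least-squares balanced Lindahl transfers, whatever the order of play (Theorem 5). The outcome remains nearly optimal in pure equilibria where fully informed agents bid according to false costs (Theorem 6).

## II. Related Work

Approximate complementary slackness and the scaling of the bid increment go back to Bertsekas' auction algorithm [3]. The closest time-optimality result that we know is due to Murota, Shioura and Yang [4]. They express the length of iterative auctions for gross substitutes as a distance to equilibrium prices. There, an auctioneer selects a steepest direction from the reported demand sets. In TACo the good is public, and each step depends on one agent's favorite alone.

The trading rule can also be read as an incremental subgradient method [5]. Convergence rates for decentralized price dynamics in trading networks appear in [6]. Such rates do not compare a run with the best possible run on the same instance. Our Lemma 1 adapts the cup-game argument of Dietz and Sleator [7]. Our key step, Lemma 2, is in the spirit of the least action principle for sandpiles [8].

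Nisan and Segal [9] showed that efficient protocols must reveal supporting prices, and our lower bound starts from that idea. The exponent $1-1/n$ appears in Fagin's work on independent ranked lists [10] and in multiparty set disjointness under independent or weakly dependent inputs [11], [12]. Our shortlist uses the threshold test of Fagin, Lotem and Naor [13], who proved instance optimality among algorithms that access sorted lists. Theorem 3 applies to arbitrary communication. It averages over labelings, as in [14].

Prices that sum to zero over the choices, and the resulting guarantee of an agent's average value, appear in Dubins' device [15], in the multibidding game [16] and in Price & Choose [17]. Those mechanisms ask for a whole price vector at once. Theorem 6 carries the equilibrium argument of [16] over to TACo.

## III. Consensus Under Conflicting Preferences

There are $n\ge2$ agents and $m\ge2$ choices. As in [1], agent $i$ has cost $C_{ij}$ for choice $j$ and values a unit of the asset at $b_i>0$. We measure everything in asset units and write
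$$v_{ij}=-C_{ij}/b_i,\qquad W_j=\sum_i v_{ij},\qquad W^*=\max_jW_j .$$
A choice is *$\varepsilon$-optimal* if $W_j\ge W^*-\varepsilon$. When the $b_i$ are equal, maximizing $W_j$ is the same as minimizing the unweighted total cost.

A transfer matrix $p$ has zero column sums, and agent $i$ receives $p_{ij}$ if choice $j$ is adopted. The resulting profits are $u=v+p$. Let $M_i(u)=\max_ju_{ij}$.

**Definition 1 (Disagreement).** The disagreement of $u$ is
$$\Gamma(u)=\min_j\sum_i\big(M_i(u)-u_{ij}\big).$$

For $u=v+p$ we have $\Gamma(u)=\sum_iM_i(u)-W^*$. Disagreement vanishes exactly when some choice is a favorite of every agent. In that case $p$ is a system of Lindahl transfers, and the common favorite is optimal.

**Definition 2 (Plan).** A plan is a nonnegative $n\times m$ matrix $Z$. Its *budget* is its largest row sum. It induces the transfers
$$p(Z)_{ij}=\bar Z_j-Z_{ij},\qquad \bar Z_j=\frac1n\sum_kZ_{kj}.$$
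The *consensus budget* $\tau^*(v)$ is the least budget of a plan with $\Gamma(v+p(Z))=0$.

Thus $Z_{ij}$ is what agent $i$ bids on choice $j$, and each bid is shared equally among all agents. Every transfer matrix $q$ comes from a plan, namely $Z_{ij}=\max_kq_{kj}-q_{ij}$.

**Definition 3 (Conflict and contested choices).** For real $s$, let
$$D_s(v)=\min_\alpha\sum_{i,j}(v_{ij}-\alpha_i)^+,\qquad K_s(v)=\min_\alpha\#\{j:\ v_{ij}>\alpha_i\text{ for some }i\}.$$
Both minima are over $\alpha\in\mathbb R^n$ with $\sum_i\alpha_i=W^*+s$.

Here $\alpha$ is a proposed division of the welfare. A choice is contested if some agent prefers it, without transfers, to its share. Both quantities are nonincreasing in $s$.

## IV. The Trading Auction

### A. Trading rule

We use the trading rule of [1] unchanged. Fix a unit $d>0$ and let $h=nd$. In a *step*, one agent names a choice and adds $h$ to its bid on that choice. Its own profit there falls by $(n-1)d$, and every other agent's profit there rises by $d$.

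In a *round*, every agent takes one step. The order is arbitrary and may change between rounds. Let $X^t$ be the matrix of bids after $t$ rounds, and let $u^t=v+p(X^t)$. Every row of $X^t$ sums to $th$. In the notation of [1], $p(X^t)=\mathcal O-\mathcal P$.

An agent is *myopic* if it always names a choice of highest current profit, with ties broken arbitrarily. The resolution of the auction is described by
$$\beta=(n-1)d\,(1+H_{m-1}),\qquad \varepsilon=n\beta, \tag{1}$$
where $H_k=1+\frac12+\dots+\frac1k$. Any desired tolerance $\varepsilon$ can be obtained by choosing $d$.

### B. Stopping rule

We replace cycle detection by the following public rule.

> **Unanimity rule.** Stop at the end of the first round after which some choice has been named at least once by every agent. Adopt any such choice and settle its transfers.

The agents need not name the choice in the same round.

**Example 1.** The running example of [1] has rows $v_1=(-25/2,\,-5)$ and $v_2=(-35/6,\,-15/2)$. Choice 2 is optimal, but agent 2 prefers choice 1 by $5/3$. A plan of budget $\tau$ changes this margin by at most $\tau$, and $\tau^*=5/3$. With $d=1$, one myopic round removes the disagreement. The unanimity rule detects this in the next round.

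## V. Optimality Proof of the Auction

The proof has three steps. First, a choice that an agent has once named stays close to its favorite forever. Second, bids with the exact form of this property cannot be improved by any plan. Third, this comparison determines the stopping time. All proofs are in the Appendix.

### A. Named choices stay near the top

**Lemma 1 (Persistence).** Let agent $i$ be myopic, and let the others behave arbitrarily. For every $t$ and every $j$ with $X^t_{ij}>0$,
$$u^t_{ij}\ \ge\ M_i(u^t)-\beta\ \ge\ \frac1m\sum_kv_{ik}-\beta .$$

Call a plan $X$ *tight for* a value matrix $w$ if its rows have a common sum and every positive entry of $X$ lies at a row maximum of $w+p(X)$.

Suppose that all agents are myopic. Define $w^t$ by adding $M_i(u^t)-u^t_{ij}$ to $v_{ij}$ wherever $X^t_{ij}>0$. By Lemma 1,
$$v\le w^t\le v+\beta,\qquad X^t\text{ is tight for }w^t,\qquad M_i\big(w^t+p(X^t)\big)=M_i(u^t). \tag{2}$$
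Inequalities between matrices are entrywise. The size of this perturbation does not grow with $t$.

### B. Comparison with arbitrary plans

**Lemma 2 (Least action).** Let $X$ be tight for $w$ with row sums $\tau>0$, and let $Z$ be any plan of budget at most $\tau$. Then
$$\sum_iM_i\big(w+p(X)\big)\le\sum_iM_i\big(w+p(Z)\big).$$
The inequality is strict if the budget of $Z$ is less than $\tau$ and every column of $X$ contains a zero.

Together with (2), this gives the main result.

**Theorem 1 (Optimality at every horizon).** Let all agents be myopic, with a fixed unit $d$. For every $v$ and every $t$,
$$\Gamma(u^t)\ \le\ \varepsilon+\min\big\{\Gamma(v+p(Z)):\ Z\text{ is a plan of budget at most }th\big\}.$$

The minimum covers every way of playing $t$ rounds. The planner may know $v$ and $t$, split bids among choices, and skip bids. It may also use a different plan for each horizon, whereas a single myopic run competes with all of them.

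### C. Termination time

**Lemma 3 (Size of the consensus budget).** For every $v$, we have $D_0(v)/n\le\tau^*(v)\le2D_0(v)$. Moreover, $\tau^*$ is continuous.

**Theorem 2 (Termination and outcome).** With myopic agents and a fixed unit $d$, the unanimity rule stops after a finite number $T$ of rounds, and the following hold.

(a) There is a matrix $w$ with $v\le w\le v+\beta$ and $(T-1)h\le\tau^*(w)\le Th$.

(b) The number of steps is at most $n+2D_{-\varepsilon}(v)/d$.

(c) The adopted choice is $\varepsilon$-optimal and $\Gamma(u^T)\le\varepsilon$. Each agent's profit is within $\beta$ of its best profit under the final transfers, and is at least its average value minus $\beta$.

Reducing the unit, as in [1], makes the dependence on the precision logarithmic.

**Corollary 1 (Polynomial time).** Let $v\in[0,R]^{n\times m}$ and $0<\delta<nR$, and let all agents be myopic. In phase $r=1,2,\dots$, use the unit whose tolerance (1) is $nR2^{-r}$. End each phase by the unanimity rule, keep the transfers, and clear the record of names. After $\lceil\log_2(nR/\delta)\rceil$ phases, the outcome is $\delta$-optimal. Each phase takes $O(n^2m\log m)$ steps.

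**Remark 1 (The original stopping rule).** Theorem 1 applies to the algorithm of [1] between any two reductions of the unit. By Lemma 3 of [1], every choice named in a cycle is named by all agents in that cycle. Applying our Lemma 1 from the start of the last cycle shows that the output of that algorithm is $\varepsilon$-optimal, with $\varepsilon$ computed from the unit of that cycle. We do not bound the time needed to close a cycle.

**Remark 2 (Size of the tolerance).** A welfare loss of order $n^2d$ can occur. Take $v_{i1}=0$ and $v_{i2}=(i-1)d$, with order $1,\dots,n$ and ties broken toward choice 1. Everyone names choice 1, and the loss is $n(n-1)d/2$.

## VI. Comparison with Arbitrary Protocols

We now drop the trading rule from the benchmark. A *protocol* lets the agents broadcast bits that depend on their own rows, on earlier bits, and on public and private coins. The bits so far and the public coins determine who speaks, when to stop, and the output. A protocol is *$\varepsilon$-correct* on a set of matrices if, on each of them, it stops at an $\varepsilon$-optimal choice with probability one.

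For a random input, the *disclosure* of a protocol is the mutual information between the input and the public record of bits and coins. It is at most the expected number of bits broadcast.

### A. A lower bound for every instance

The protocol may be designed with full knowledge of $v$. Only the labels of the choices are withheld.

**Theorem 3 (Necessary disclosure).** Let a protocol be $\varepsilon$-correct on all matrices obtained by permuting the entries within each row of $v$. Run it on $v$ with the columns in uniformly random order. Its disclosure is at least $K_\varepsilon(v)-1$ bits.

### B. A matching auction

The *shortlist auction* runs the following stage for $s=1,2,4,\dots$.

1. Each agent names its $s$ best choices. Their union is the shortlist.
2. Unless the shortlist contains every choice, a dummy choice is added. Each agent values the dummy as its best choice outside the shortlist.
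3. The agents run the auction of Corollary 1 on these choices, starting from zero transfers, with $\delta=\varepsilon/2$. If a real choice wins, it is adopted.

**Theorem 4 (Instance optimality).** Let $v\in[0,R]^{n\times m}$, $0<\varepsilon\le R$ and $\kappa=K_{-\varepsilon}(v)$.

(a) If the agents follow it, the shortlist auction adopts an $\varepsilon$-optimal choice after broadcasting $O\big(\kappa\,n^3\log^2m\,\log(nR/\varepsilon)\big)$ bits.

(b) There is a matrix $v'$, within $2\varepsilon$ of $v$ in every entry, with the following property. Every protocol that is $\varepsilon$-correct on $[-2\varepsilon,R+2\varepsilon]^{n\times m}$ discloses at least $(\kappa-3)/2$ bits on $v'$ with randomly ordered columns.

The theorem assumes no prior and no independence between agents. It shows that the number of contested choices, which may be far below $m$, governs both communication and loss of privacy.

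### C. Scalability on random instances

The next result concerns the uniform cost model of the scalability test in [1], specialized to equal asset valuations. No shortlist is needed.

**Corollary 2 (Sublinear growth).** Fix $n$, let the $v_{ij}$ be independent and uniform on $[0,1]$, and let $\varepsilon=m^{-1/n}/4$. As $m\to\infty$, the myopic fixed-unit auction with the unanimity rule takes $O(m^{1-1/n}\log m)$ expected steps. Every protocol that is $\varepsilon$-correct on $[0,1]^{n\times m}$ broadcasts $\Omega(m^{1-1/n})$ expected bits.

## VII. Properties of the Outcome

In this section the unit is fixed and the unanimity rule is used.

### A. Effect of the order of play

Remark 2 of [1] observes that the outcome can depend on the order of play. The effect on transfers and profits vanishes with the unit.

Let $\mathcal L(v)$ be the set of *balanced Lindahl transfers*: the matrices $q$ with zero row sums, zero column sums and $\Gamma(v+q)=0$. We use the Frobenius norm.

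**Theorem 5 (Least-squares limit).** The set $\mathcal L(v)$ has a unique element $p^\circ$ of least norm. With myopic agents, for every order of play and every way of breaking ties,
$$\|p(X^T)-p^\circ\|^2\le\varepsilon\,\big(h+2D_{-\varepsilon}(v)\big).$$
In particular, the realized profit of agent $i$ tends to $M_i(v+p^\circ)$ as $d\to0$.

### B. Agents who disguise their costs

Remark 1 of [1] sets strategic manipulation aside. We treat one form of it.

Fix the order of play and the tie-breaking. A nonempty set $S$ of agents knows $v$ and acts strategically, while the others are myopic. A *disguise* for agent $i$ is myopic play according to a row $\hat v_i\in\mathbb R^m$ of its choosing. A profile of disguises for $S$ is an *$\eta$-equilibrium* if no agent in $S$ gains more than $\eta$ asset units by deviating. Here a deviation may be any history-dependent strategy under which the auction stops.

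**Theorem 6 (Efficiency under disguise).** There is a $3\varepsilon$-equilibrium that adopts an optimal choice. Every $\eta$-equilibrium adopts an $m|S|(\eta+4\varepsilon)$-optimal choice.

## VIII. Conclusion

Under the trading rule of TACo, agents who know only their own costs and follow their immediate interest reduce disagreement as fast as a fully informed planner, up to the resolution of the unit. Stopping at unanimity yields a nearly optimal choice, and halving the unit makes the running time polynomial. With a shortlist, the communication is close to what any always-correct protocol needs on nearby, randomly labeled instances.

The proofs use linear valuation of the asset and equal sharing of each bid. We do not know whether the factor $\log m$ in (1) is necessary. Theorem 6 does not cover general subgame-perfect equilibria, strategic agents with incomplete information, or manipulation of the shortlist.

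## Appendix: Proofs of Main Results

**Proof of Lemma 1.** Put $c=(n-1)d$. In each round, row $i$ of the profit matrix gains $c$ in total from the other agents. It loses $c$ at an entry $j$ that is largest at the moment of agent $i$'s turn.

Let $a_k$ and $a_k'$ be the averages of the $k$ largest entries of the row before and after the round. Then $a_m'=a_m$, so the row average at the end of each round equals that of $v$. This gives the second inequality.

Consider a set $A$ of $k<m$ entries. If $j\in A$, the sum over $A$ does not increase during the round. If $j\notin A$, let $c_1$ be the amount that the row gains before the turn. At the turn, the average over $A$ is at most the average over $A\cup\{j\}$, which is at most $a_{k+1}+c_1/(k+1)$. Afterwards the average over $A$ rises by at most $(c-c_1)/k$. Hence
$$a_k'\le\max\{a_k,\ a_{k+1}+c/k\}.$$

Fix $s\ge0$. By induction on $t\ge s$, after round $t$ we have $a_k\le M_i(u^s)+c\sum_{l=k}^{m-1}1/l$ for all $k$. In particular,
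$$M_i(u^t)\le M_i(u^s)+cH_{m-1}. \tag{3}$$

Now suppose that, up to round $t$, agent $i$ last named $j$ in round $s+1$. Just before that turn, entry $j$ was a row maximum, so it was at least $M_i(u^s)$. It then lost $c$ and has not decreased since. Thus $u^t_{ij}\ge M_i(u^s)-c$, and (3) gives the first inequality. ∎

**Proof of Lemma 2.** Write $u=w+p(X)$, $u'=w+p(Z)$, $Y=X-Z$ and $e_i=M_i(u')-M_i(u)$. We must show that $\sum_ie_i\ge0$. Since $u'_{ij}-u_{ij}=Y_{ij}-\bar Y_j$, tightness gives
$$Y_{ij}-\bar Y_j\le e_i\qquad\text{whenever }X_{ij}>0. \tag{4}$$

Let $k$ be an agent with the smallest $e_k$. Over the choices with $X_{kj}>0$, row $k$ of $X$ sums to $\tau$ and row $k$ of $Z$ sums to at most $\tau$. So there is a choice $j$ with $X_{kj}>0$ and $Y_{kj}\ge0$.

For this $j$, the inequality in (4) holds for every agent. Indeed, if $X_{ij}=0$, then $Y_{ij}\le0\le Y_{kj}$, and therefore
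$$Y_{ij}-\bar Y_j\ \le\ Y_{kj}-\bar Y_j\ \le\ e_k\ \le\ e_i. \tag{5}$$
Summing over all agents gives $0\le\sum_ie_i$.

If the budget of $Z$ is less than $\tau$, we can take $Y_{kj}>0$. If column $j$ of $X$ also contains a zero, then (5) is strict for some agent, and so is the sum. ∎

**Proof of Theorem 1.** The case $t=0$ is trivial. For $t\ge1$ and a plan $Z$ of budget at most $th$, (2) and Lemma 2 give
$$\sum_iM_i(u^t)\le\sum_iM_i\big(w^t+p(Z)\big)\le\sum_iM_i\big(v+p(Z)\big)+n\beta .$$
Subtract $W^*$ from both sides. ∎

**Proof of Lemma 3.** Let $\alpha$ attain $D_0(v)$, and put $x_j=\sum_i(v_{ij}-\alpha_i)^+$. Since $\sum_i\alpha_i\ge W_j$, the deficits $(\alpha_i-v_{ij})^+$ in column $j$ sum to at least $x_j$. The continuous function
$$z\mapsto\sum_i\min\{\alpha_i-v_{ij},\,z\}$$
is therefore nonpositive at $z=0$ and nonnegative at $z=x_j$. Let $z_j\in[0,x_j]$ be a zero of it, and set $Z_{ij}=(v_{ij}+z_j-\alpha_i)^+$.

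Then $\bar Z_j=z_j$, and $v_{ij}+p(Z)_{ij}=\min\{\alpha_i,v_{ij}+z_j\}\le\alpha_i$. Hence $\Gamma(v+p(Z))=0$. Since $Z_{ij}\le2x_j$, the budget of $Z$ is at most $2D_0(v)$.

Conversely, let $\Gamma(v+p(Z))=0$ and put $\alpha_i=M_i(v+p(Z))$. Then $\sum_i\alpha_i=W^*$ and $v_{ij}-\alpha_i\le-p(Z)_{ij}\le Z_{ij}$. So $D_0(v)$ is at most $n$ times the budget of $Z$.

Finally, $\tau^*(v)$ is the least $\tau$ in the linear program
$$Z\ge0,\qquad \sum_jZ_{ij}\le\tau,\qquad p(Z)_{ij}-\alpha_i\le-v_{ij},\qquad \sum_i\alpha_i\le W^*(v).$$
This program is always feasible and bounded. Only its right-hand side depends on $v$, and it does so continuously. The value of a linear program is continuous on its set of feasible right-hand sides. ∎

**Proof of Theorem 2.** Suppose that no choice has been named by everyone after $t$ rounds. We claim that
$$th\le\tau^*(w^t)\le2D_{-\varepsilon}(v). \tag{6}$$

If $\tau^*(w^t)<th$, apply the strict form of Lemma 2 to an optimal plan for $w^t$. It gives $\Gamma(w^t+p(X^t))<0$, which is impossible.

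For the second inequality, let $\alpha$ attain $D_{-\varepsilon}(v)$. The numbers $\alpha_i+\beta$ sum to $W^*(v)\le W^*(w^t)$, and $w^t\le v+\beta$. Hence $D_0(w^t)\le D_{-\varepsilon}(v)$, and Lemma 3 applies.

By (6), $T$ is finite and $(T-1)h\le2D_{-\varepsilon}(v)$. This is (b), since there are $nT$ steps.

The adopted choice $o$ has been named by every agent. Lemma 1 gives the guarantees for each agent in (c). Summing them gives $W_o\ge\sum_iM_i(u^T)-\varepsilon$. Since $W_o\le W^*\le\sum_iM_i(u^T)$, the rest of (c) follows.

For (a), choice $o$ is a common favorite in $w^T+p(X^T)$, so $\tau^*(w^T)\le Th$. By (6), $\tau^*(w^{T-1})\ge(T-1)h$. By continuity, some $w$ on the segment between these two matrices has $\tau^*(w)\in[(T-1)h,Th]$. ∎

**Proof of Corollary 1.** Let $\varepsilon_r=nR2^{-r}$, with corresponding unit $d_r$. Phase $r$ is a fixed-unit auction whose value matrix is the current profit matrix $u$. This matrix has the same column sums as $v$.

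We have $\Gamma(u)\le2\varepsilon_r$. For $r=1$ this follows from the range of $v$, and for later phases from Theorem 2(c). Taking $\alpha_i=M_i(u)-(\Gamma(u)+\varepsilon_r)/n$ shows that $D_{-\varepsilon_r}(u)\le3m\varepsilon_r$. By Theorem 2(b), the number of steps in the phase is at most
$$n+6m\varepsilon_r/d_r=n+6mn(n-1)(1+H_{m-1}).$$
Theorem 2(c), applied to the last phase, gives the welfare bound. ∎

**Proof of Theorem 3.** Put $K=K_\varepsilon(v)$, and assume $K\ge2$, since otherwise there is nothing to prove. Taking $\alpha$ above an optimal column shows that $K\le m-1$.

Only finitely many inputs are involved. So, for almost every value of the public coins, the protocol is correct on all of them. Fix such a value, and fix a complete bit string $\pi$ of positive probability, with output $o$.

On an input with rows $x_1,\dots,x_n$, the probability of $\pi$ has the form $\prod_ig_i(x_i)$. Let $S_i$ be the set of permuted copies $x$ of row $i$ with $g_i(x)>0$, and let
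$$q_{ij}=\max_{x\in S_i}(x_j-x_o).$$
Every input in $S_1\times\dots\times S_n$ can produce the output $o$. Correctness therefore gives $\sum_iq_{ij}\le\varepsilon$ for each $j$.

We count the column orders that can produce $\pi$. There are $m$ ways to select the column $c$ of $v$ that is placed at position $o$. The column at any other position $j$ must then lie below the vector $(v_{ic}+q_{ij})_i$, whose sum is at most $W^*+\varepsilon$. By Definition 3, at most $r=m-K$ columns do so.

The number of ways to fill the other positions is thus at most the permanent of a 0–1 matrix of order $N=m-1$ with row sums at most $r$. Brègman's theorem [18] states that a square 0–1 matrix with positive row sums $r_l$ has permanent at most $\prod_l(r_l!)^{1/r_l}$. If a row sum is zero, so is the permanent.

Let $f_k=(\log_2k!)/k$. The inequality of arithmetic and geometric means gives $f_k\le\log_2(k+1)-1$. Hence
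$$f_{k+1}-f_k=\frac{\log_2(k+1)-f_k}{k+1}\ge\frac1{k+1}.$$
So $f$ is increasing and $f_N-f_r\ge(N-r)/N$. The permanent is therefore at most $2^{Nf_r}\le N!\,2^{-(K-1)}$.

At most $m!\,2^{-(K-1)}$ orders can produce $\pi$. The public record thus reduces the entropy of the order by at least $K-1$ bits. The record depends on the order only through the input matrix, so it carries the same information about that matrix. ∎

**Proof of Theorem 4.** (a) The dummy has welfare at least that of every choice outside the shortlist. So a real winner is $\varepsilon/2$-optimal among all choices.

Let $\alpha$ attain $\kappa$, and note that $\kappa\ge1$. Each agent $i$ has at most $\kappa$ values above $\alpha_i$, so it names all of them once $s\ge\kappa$. Every column outside the shortlist then lies below $\alpha$. Hence the dummy has welfare at most $W^*-\varepsilon$, and the shortlist contains an optimal choice. The dummy cannot win this stage.

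The auction therefore stops with $s<2\kappa$. A stage involves at most $\min\{ns+1,m\}$ choices, so by Corollary 1 it takes $O(n^3s\log m\,\log(nR/\varepsilon))$ steps. Each step costs $O(\log m)$ bits. Summing over the stages proves (a).

(b) Let $P=\{j:W_j>W^*-2\varepsilon\}$. Lower the entries of each column in $P$ equally, until its sum is $W^*-2\varepsilon$. Each entry falls by at most $2\varepsilon/n\le\varepsilon$.

Sort these columns by their first entry, and split them into two halves whose sizes differ by at most one. In the upper half, move $\varepsilon$ from the second entry to the first. In the lower half, do the opposite. The result $v'$ is within $2\varepsilon$ of $v$ and has $W^*(v')=W^*-2\varepsilon$.

Take any $\alpha$ with sum $W^*(v')+\varepsilon=W^*-\varepsilon$. If a column $j\in P$ of $v'$ lies below $\alpha$, then $0\le\alpha_1-v'_{1j}\le\varepsilon$. First entries in different halves differ by at least $2\varepsilon$. So at least $(|P|-1)/2$ columns in $P$ are contested.

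Let $a$ be the number of contested columns outside $P$. These columns are unchanged, so $a+|P|\ge\kappa$. Hence $K_\varepsilon(v')\ge(\kappa-1)/2$, and Theorem 3 applies. ∎

**Proof of Corollary 2.** Put $\theta=m^{-1/n}$ and $s=1-(W^*-\varepsilon)/n$. If $1-W^*/n>y\theta$, then no column has all its entries at least $1-y\theta$. So the first event has probability at most $e^{-y^n}$, which gives $\mathbb E s^2=O(\theta^2)$.

Condition on the position and the entries of the best column. Every other column is uniform subject to having sum at most $W^*$. Each of its entries has a nonincreasing density on $[0,1]$, and so is stochastically dominated by a uniform variable. Taking $\alpha_i=1-s$ gives
$$\mathbb E D_{-\varepsilon}(v)\le n\,\mathbb Es+nm\,\mathbb Es^2/2=O(m\theta^2).$$
By (1), $d=\Theta(\theta/\log m)$. Theorem 2(b) now gives the upper bound.

For the lower bound, a union bound gives $\Pr(W^*\ge n-\theta/2)\le m(\theta/2)^n\le1/4$. Outside this event, every $\alpha$ with sum $W^*+\varepsilon$ has a coordinate at most $1-\theta/(4n)$. By Chebyshev's inequality, with probability tending to one, every row has at least $m\theta/(8n)$ entries above that level. So $\mathbb EK_\varepsilon(v)=\Omega(m\theta)$. The law of $v$ is invariant under reordering the columns, and averaging Theorem 3 over $v$ completes the proof. ∎

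**Proof of Theorem 5.** Put $B=h+2D_{-\varepsilon}(v)$. By Theorem 2(b), the final bids of any run with unit at most $d$ have budget at most $B$. Take a convergent sequence of such final bid matrices, with units tending to zero.

The limit $X^\circ$ has a common row sum $\tau^\circ\le B$, and it is tight for $v$ by Lemma 1. Put $p^\circ=p(X^\circ)$ and $u^\circ=v+p^\circ$. Theorem 2(c) gives $\Gamma(u^\circ)=0$. The equal row sums of $X^\circ$ make the row sums of $p^\circ$ zero. So $p^\circ\in\mathcal L(v)$.

If $Q$ has zero column sums, then $\langle p(X),Q\rangle=-\langle X,Q\rangle$ for every plan $X$. For $q\in\mathcal L(v)$, this gives
$$\langle p^\circ,q-p^\circ\rangle=\langle X^\circ,u^\circ\rangle-\langle X^\circ,v+q\rangle\ge\tau^\circ W^*-\tau^\circ W^*=0 .$$
Thus $\|q\|^2\ge\|p^\circ\|^2+\|q-p^\circ\|^2$, and $p^\circ$ is the unique element of least norm.

Now consider the given run, with $X=X^T$, $u=u^T$ and $\tau=Th\le B$. Lemma 1 gives $\langle X,u\rangle\ge\tau(W^*+\Gamma(u)-\varepsilon)$. Therefore
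$$\|p(X)-p^\circ\|^2=\langle X^\circ,u-u^\circ\rangle+\langle X,u^\circ-u\rangle\le\tau^\circ\,\Gamma(u)+\tau\,(\varepsilon-\Gamma(u)).$$
Since $0\le\Gamma(u)\le\varepsilon$, the right side is at most $B\varepsilon$. The statement on profits follows from Theorem 2(c). ∎

**Proof of Theorem 6.** Adding a constant to a row changes neither play nor welfare differences. So assume that all true and disguised rows sum to zero. Put $\hat v_k=v_k$ for $k\notin S$, $\hat W_j=\sum_k\hat v_{kj}$ and $\sigma=|S|$. By Lemma 1, if the auction stops at $o$ with transfers $p$, every agent $k$ who plays according to $\hat v_k$ has
$$\hat v_{ko}+p_{ko}\ge-\beta. \tag{7}$$
Let $g^j\in\mathbb R^m$ have entry $2\varepsilon(1-1/m)$ at $j$ and $-2\varepsilon/m$ elsewhere. If all agents play their rows and $\hat W=g^j$, then Theorem 2(c) forces the outcome $j$.

*Existence.* Let $j^*$ be optimal and put $g=g^{j^*}$. Give each $i\in S$ the disguise $\hat v_i=v_i-(W-g)/\sigma$, where $W=(W_j)_j$. Then $\hat W=g$, so the outcome is $j^*$. By (7), agent $i$ earns at least $(W^*-g_{j^*})/\sigma-\beta$.

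Suppose that $i$ deviates and the auction stops at $j$. Applying (7) to the other agents gives $p_{ij}\le g_j-\hat v_{ij}+(n-1)\beta$. So agent $i$ earns at most
$$W_j/\sigma+(1-1/\sigma)g_j+(n-1)\beta .$$
Its gain is at most $g_{j^*}+n\beta\le3\varepsilon$.

*Efficiency.* Consider an $\eta$-equilibrium with outcome $o$ and transfers $p$. Agent $i\in S$ can force any choice $j$ with the disguise $g^j-\sum_{k\ne i}\hat v_k$. By (7), it then receives a transfer of at least $\hat W_j-\hat v_{ij}-3\varepsilon$. Hence
$$v_{io}+p_{io}\ge v_{ij}-\hat v_{ij}+\hat W_j-(\eta+3\varepsilon).$$
Sum this over $i\in S$, and add (7) for the agents outside $S$. With $A=\sigma(\eta+3\varepsilon)+\varepsilon$, we obtain
$$W_o\ge W_j+(\sigma-1)\hat W_j-A\qquad\text{for every }j. \tag{8}$$

Taking $j=o$ gives $(\sigma-1)\hat W_o\le A$. By Theorem 2(c), $\hat W_l\le\hat W_o+\varepsilon$ for every $l$. So $(\sigma-1)\hat W_l\le\sigma(\eta+4\varepsilon)$ for every $l$.

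The numbers $\hat W_l$ sum to zero, and therefore $(\sigma-1)\hat W_j\ge-(m-1)\sigma(\eta+4\varepsilon)$ for every $j$. Insert this into (8) with $j$ optimal, and use $A\le\sigma(\eta+4\varepsilon)$. This gives $W_o\ge W^*-m\sigma(\eta+4\varepsilon)$. ∎
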